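\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\mgeq}{\succcurlyeq}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\At}{\widetilde{A}}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
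\DeclareMathOperator{\sign}{sign}

\title{Adjoint free stochastic gradient descent at a nearly dimension free rate
for matrices with bounded row and column sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear systems and least squares problems with a matrix $A\in\RR^{m\times d}$ that can be applied to vectors, but whose adjoint is not available. For random descent, the known bounds on the number of evaluations grow at least linearly with the rank. We show that polylogarithmic growth is enough when the absolute row and column sums of $A$ are bounded. Given $\nu\geq\norm{A}_1\norm{A}_\infty$, put $\kappa^2=\nu/\smin(A)^2$, where $\smin(A)$ is the smallest positive singular value. Then a consistent system of any shape and rank is solved to relative residual $\varepsilon$, with constant probability, from $O(\kappa^2\log^3(d)\log(d/\varepsilon))$ forward evaluations. The method stores a constant number of vectors, and its extra work per evaluation is linear in $m+d$. For doubly stochastic matrices, the count agrees up to logarithms with that of the Landweber iteration, which uses the adjoint. For $\kappa^2\leq d$ it is also optimal up to logarithms among all adjoint free methods. The method is stochastic gradient descent with a sparse, exactly unbiased sample of the adjoint. It converges although the gradient itself cannot be approximated from fewer than $d/2$ evaluations. For white noise and rough random solutions, we also show that it reproduces the Landweber reconstruction in mean square, with no assumption on the conditioning.
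\end{abstract}

\noindent\textbf{Keywords.} adjoint free methods, least squares problems, stochastic gradient descent, matrix-vector complexity, ill-posed problems

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F22, 68W20, 68Q17

\section{Introduction}

\subsection{Problem statement}

Let $A\in\RR^{m\times d}$ and $b\in\RR^m$. We treat the problem
\begin{equation}\label{eq:ls}
\min_{v\in\RR^d}\tfrac12\norm{Av-b}^2
\end{equation}
in the setting of Lorenz, Schneppe and Tondji~\cite{LST}:
\begin{itemize}
\item The only access to $A$ is a routine $x\mapsto Ax$. One call is a \emph{forward evaluation}.
\item There is no routine for $A^T$.
\item Only a few vectors of length $m$ or $d$ fit into memory.
\end{itemize}
The methods of~\cite{LST} start from the identity $\EE(Axx^T)=A$ for isotropic random vectors $x$. Inserting the sample $\At=Axx^T$ into Algorithm~\ref{alg:sgd} gives their stochastic gradient descent with adjoint sampling, and an exact linesearch turns it into their random descent method. The mean squared residual of a consistent system then contracts by about $1-\smin(A)^2/(d\norm{A}^2)$ per step. The Landweber iteration, which uses $A^T$, achieves $1-\smin(A)^2/\norm{A}^2$. The loss of the factor $d$ is the first drawback that~\cite{LST} lists.

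\begin{algorithm}[ht]
\caption{Stochastic gradient descent with a sampled adjoint}\label{alg:sgd}
\begin{algorithmic}
\STATE set $v^0=0$ and fix a stepsize $\tau>0$
\FOR{$k=0,1,2,\dots$}
\STATE evaluate the residual $r^k=Av^k-b$
\STATE draw a fresh independent sample $\At_k$ with $\EE(\At_k)=A$
\STATE set $v^{k+1}=v^k-\tau\At_k^Tr^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For general matrices the dimension cannot be avoided: a random orthogonal system needs $d/2$ forward evaluations, whatever the method~\cite{DEM}. Such a matrix owes its small norm to massive cancellation, and its absolute row sums are of order $\sqrt d$. Nonnegative matrices, such as those of blurring and tomography, have no such cancellation. Our main result shows that bounded absolute row and column sums remove the factor $d$, up to logarithms.

\begin{theorem}\label{thm:main}
Let $d\geq2$, let $A\in\RR^{m\times d}$ be nonzero, and let $b\in\rg(A)$. Suppose that a number $\nu\geq\norm{A}_1\norm{A}_\infty$ is known, or more generally a number $\nu\geq\nu(A)$ with $\nu(A)$ from~\eqref{eq:nu}. Put
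\[
\kappa^2=\frac{\nu}{\smin(A)^2},\qquad L=\lceil\log_2d\rceil,\qquad c_d=900(L+1)\sqrt{\ln(32L)}.
\]
Then Algorithm~\ref{alg:sgd}, with the samples of Algorithm~\ref{alg:sample} and $\tau=1/(c_d\nu)$, satisfies
\begin{equation}\label{eq:main}
\EE\norm{Av^k-b}^2\leq\rank(A)\Big(1-\frac1{c_d\kappa^2}\Big)^k\norm b^2 .
\end{equation}
One step takes $48L+3$ forward evaluations and $O((m+d)\log d)$ further operations, and $O(m+d)$ numbers are stored. In particular, for $\varepsilon,p\in(0,1)$,
\[
O\Big(\kappa^2\log^3(d)\,\log\frac d{\varepsilon p}\Big)
\]
forward evaluations give $\norm{Av^k-b}\leq\varepsilon\norm b$ with probability at least $1-p$.
\end{theorem}

One might try to prove this by finding a more accurate estimate of the gradient. That is impossible: even if $\kappa^2=O(\sqrt{\log d})$, approximating a single vector $A^Tr$ takes $d/2$ forward evaluations (Proposition~\ref{prop:limits}). Hence the matrix $\EE(\At\At^T)$, which governs the variance of the stochastic gradient, must be large for every cheap sampling scheme. The way out is that the \emph{other} second moment, $\EE(\At^T\At)$, is enough for convergence.

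\begin{lemma}\label{lem:idea}
Suppose that $\EE(\At)=A$ and $\EE(\At^T\At)\mleq cI$. Then $M=I-\frac1cA\At^T$ satisfies
\[
\EE(MM^T)\mleq I-\tfrac1cAA^T .
\]
\end{lemma}
\begin{proof}
We have $\EE(MM^T)=I-\frac2cAA^T+\frac1{c^2}A\,\EE(\At^T\At)A^T$.
\end{proof}

For $\tau=1/c$, the matrix $M$ maps $r^k$ to $r^{k+1}$. The lemma does not say that $\EE\norm{r^k}^2$ decreases, and this quantity may grow a lot in the first steps. It says that the largest eigenvalue of the matrix $\EE(r^k(r^k)^T)$ decreases. Passing from that eigenvalue to the trace costs the factor $\rank(A)$ in~\eqref{eq:main}, but it does so only once.

It remains to produce, from forward evaluations, a sample with a small constant $c$. We evaluate $A$ at vectors with heavy tailed entries. Then each entry of the output tends to be dominated by one entry of the input, and a few sign patterns reveal which one. This yields a sample with at most three nonzero entries per row, for all rows at once. The rows are strongly dependent, since they come from the same evaluations. But $\EE(\At^T\At)$ is a sum over the rows and does not see this dependence.

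\subsection{Related work}

The closest work is~\cite{LST}, from which we take the setting and the outer iteration. Random descent contains randomized coordinate descent, whose bound with suitable sampling probabilities is $\norm A_F^2/\smin(A)^2$ steps per digit~\cite{LL}. This number is at least $\rank(A)$. The accelerated random search of Nesterov and Spokoiny~\cite{NS} improves the dependence on the condition number and keeps the factor $d$.

Krylov methods such as CGS~\cite{Son}, TFQMR~\cite{Fre} and GMRES avoid the adjoint for square systems, but their speed depends on the position of the eigenvalues. For the cyclic shift with $b=e_1$, no vector in a Krylov space of dimension less than $d$ reduces the residual~\cite{NRT}, while Theorem~\ref{thm:main} applies with $\kappa=1$. Chen et al.~\cite{CEMMU} determine the adjoint free complexity for normal matrices whose eigenvalues avoid a sector. We make no assumption on eigenvalues.

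Derezi\'nski, Epperly and Meyer~\cite{DEM} prove the lower bound for orthogonal matrices quoted above, and our lower bounds are reductions from it. They also show that, with the adjoint, the complexity is linear in the Euclidean condition number. Halikias, Hochstenbach and Townsend~\cite{HHT} survey the subject and give further impossibility results.

Another line of work approximates $A$ itself from forward evaluations. It uses a known sparsity pattern~\cite{ACDHMM}, known subspaces for the rows~\cite{GO}, or regularity of the range of the adjoint~\cite{BHOT}. We have no such information, and our matrices may be dense. By Proposition~\ref{prop:limits} they cannot be approximated in the operator norm from few evaluations.

Several of our tools are borrowed. Isolating a coordinate by heavy tailed random scaling is the precision sampling idea from data streams~\cite{AKO,JST}; see~\cite{JW} for samplers with polynomially small bias. Reading the index of a dominant coordinate from logarithmically many tests is standard in that field~\cite{CM}. Removing a bias by a randomized telescoping sum goes back to McLeish~\cite{McL} and Rhee and Glynn~\cite{RG}. Gradient estimates built from sampled entries are well known when the entries are accessible, see e.g.~\cite{CJST}. Finally, second moment recursions in the Loewner order are a standard tool for stochastic gradient descent~\cite{JKKNPS}, and it is classical that mean square stability can be tested on the transposed recursion~\cite{Damm}. To our knowledge, it has not been observed before that these ideas together make the adjoint dispensable.

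\subsection{Contribution}

\begin{itemize}
\item For every real matrix $A$ we construct, from $O(\log d)$ forward evaluations, a sparse and exactly unbiased sample with $\EE(\At^T\At)\mleq c_d\,\nu(A)I$ (Theorem~\ref{thm:sample}). The construction needs no information about $A$.
\item We show that this one-sided bound gives linear convergence for consistent systems of any shape and rank. For inconsistent data with white noise, the iterates approach the least squares fit up to any prescribed fraction of its statistical error (Theorem~\ref{thm:residual} and Corollary~\ref{cor:noise}).
\item For ill-posed problems we bound the covariance of the iterates around the Landweber iterates, without using $\smin(A)$ (Theorem~\ref{thm:illposed}). This controls each linear functional of the reconstruction for arbitrary data. It controls the whole reconstruction when the solution is rough and random and the noise is white.
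\item We show that doubly stochastic systems with condition number $\kappa$ need $\Omega(\min\{d,\kappa^2/\log\kappa\})$ forward evaluations, even with unlimited memory (Theorem~\ref{thm:lower}). Thus their adjoint free complexity is $\min\{d,\kappa^2\}$ up to logarithms. We also show that Theorem~\ref{thm:main} does not extend to minimum norm solutions or to arbitrary inconsistent data (Proposition~\ref{prop:limits}).
\end{itemize}
All results are in exact arithmetic. We have not optimized constants or logarithms, and we make no claim about performance at practical problem sizes.

\section{Notation and basic results}

Throughout, $d\geq2$ and $A\neq0$. We write $\norm\cdot$ for the Euclidean and the spectral norm, $\norm\cdot_F$ for the Frobenius norm, and $\norm A_1$ and $\norm A_\infty$ for the largest absolute column and row sum. The rows of $A$ are $a_i^T$, its entries are $a_{ij}$, its pseudoinverse is $A^\dagger$, and $|A|$ is the matrix with entries $|a_{ij}|$. By $\smin(A)$ we mean the smallest positive singular value. The Loewner order is $\mleq$, the entrywise product of vectors is $\circ$, and $\one$ is the vector of ones. A \emph{random sign} is uniformly distributed on $\{-1,1\}$. In operation and storage counts, a string of $O(\log d)$ bits counts as one number.

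Our bounds depend on
\begin{equation}\label{eq:nu}
\nu(A)=\max_j\sum_{i=1}^m|a_{ij}|\,\norm{a_i}_1=\norm[\big]{\,|A|^T|A|\,}_\infty .
\end{equation}

\begin{lemma}\label{lem:nu}
It holds that $\frac1d\norm A_F^2\leq\norm A^2\leq\nu(A)\leq\min\{\norm A_1\norm A_\infty,\sqrt d\,\norm A_F^2\}$.
\end{lemma}
\begin{proof}
The first inequality is standard. Next, $\norm A^2$ is at most the largest eigenvalue of $|A|^T|A|$, which is at most the largest row sum of that matrix. The last inequality follows from $\norm{a_i}_1\leq\norm A_\infty$ and from $|a_{ij}|\norm{a_i}_1\leq\sqrt d\,\norm{a_i}^2$.
\end{proof}

\begin{example}\label{ex:nu}\leavevmode
\begin{enumerate}
\item If $A$ is nonnegative with constant row sums and constant column sums, then $A^TA\one=\nu(A)\one$, so $\nu(A)=\norm A^2$. With $\nu=\nu(A)$, the number $\kappa$ in Theorem~\ref{thm:main} is then the usual Euclidean condition number. This covers doubly stochastic matrices and periodic convolutions with nonnegative kernels.
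\item If $A$ is nonnegative, and its row sums and column sums are at most $C$ times their respective averages, then $\nu(A)\leq C^2(\one^TA\one)^2/(md)\leq C^2\norm A^2$.
\item The row and column sums of the inverse play no role. Consider a complete rooted tree of depth $h$ in which each inner node has $16$ children. Let $(Wx)_i$ be the sum of $x$ over the children of $i$, and put $A=I-W/8$. Then $\norm W=4$, so $\smin(A)\geq\frac12$, and $\nu(A)\leq\frac{27}8$. However, $\norm{A^{-1}}_\infty\geq2^h$, which is of order $d^{1/4}$.
\end{enumerate}
\end{example}

We need two standard facts about sums of random signs.

\begin{lemma}\label{lem:rad}
Let $Z=\sum_l\alpha_ls_l$ with independent random signs $s_l$, and let $t=(\sum_l\alpha_l^2)^{1/2}>0$. Then $\PP(|Z|\geq x)\leq2e^{-x^2/(2t^2)}$ for $x>0$, and
\[
\PP(Z\geq t/2)=\PP(Z\leq-t/2)\geq\tfrac3{32}.
\]
\end{lemma}
\begin{proof}
The first bound is Hoeffding's inequality. Since $\EE Z^4\leq3t^4$, the Paley--Zygmund inequality gives $\PP(Z^2\geq t^2/4)\geq(3/4)^2/3=3/16$, and $Z$ is symmetric.
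\end{proof}

\section{Sparse adjoint sampling}\label{sec:sample}

In this section we use the constants
\[
L=\lceil\log_2d\rceil,\qquad q=16L,\qquad \gamma=2-2^{-L},\qquad \lambda=2\ln(2q),\qquad \mu=2\sqrt\lambda .
\]

\subsection{Finding the dominant entry of every row}

Let $S\in\{-1,1\}^{d\times q}$ consist of independent random signs. Its $j$th row $S_j$ serves as a label for the $j$th column of $A$. For a vector $w\in\RR^d$ of positive weights, $q$ forward evaluations give
\[
Y=A\diag(w)S\in\RR^{m\times q}.
\]
We say that $j$ \emph{matches} row $i$ if the entrywise sign of the $i$th row of $Y$ equals $S_j$ or $-S_j$, where $\sign(0)=0$. We define $D(w)\in\{0,1\}^{m\times d}$ by
\[
D_{ij}(w)=1\quad\Longleftrightarrow\quad w_j\geq1\text{ and $j$ is the only index that matches row $i$}.
\]
Each row of $D(w)$ has at most one nonzero entry. The next lemma says that dominant entries are likely to be found and that other entries are very unlikely to be reported.

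\begin{lemma}\label{lem:decode}
Fix $i$, $j$ and $w$. Put $x=|a_{ij}|w_j$ and $t=(\sum_{l\neq j}a_{il}^2w_l^2)^{1/2}$.
\begin{enumerate}
\item If $w_j\geq1$ and $x>0$, then $\PP(D_{ij}(w)=0)\leq\min\{1,\lambda t^2/x^2\}+2^{-L}$.
\item If $t>2x$, then $\PP(D_{ij}(w)=1)\leq2\cdot4^{-L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $n=1,\dots,q$ we have
\[
Y_{in}S_{jn}=a_{ij}w_j+Z_n,\qquad Z_n=\sum_{l\neq j}a_{il}w_lS_{ln}S_{jn}.
\]
The $Z_n$ are independent, and each is a weighted sum of independent random signs with variance $t^2$. The index $j$ matches row $i$ exactly if the $q$ numbers $a_{ij}w_j+Z_n$ are all positive or all negative.

For the first claim, note that $j$ matches if $|Z_n|<x$ for all $n$. This always holds if $t=0$. Otherwise put $y=x^2/(2t^2)$ and $y_0=\ln(2q)\geq1$. By Lemma~\ref{lem:rad}, the probability of no match is at most $\min\{1,e^{y_0-y}\}$. Since $ye^{-y}$ decreases on $[1,\infty)$, this is at most $\min\{1,y_0/y\}=\min\{1,\lambda t^2/x^2\}$. If $j$ matches, a second index $l$ can match only if $S_l=\pm S_j$. The probability that such an $l$ exists is at most $d\,2^{1-q}\leq2^{-L}$.

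For the second claim we have $x<t/2$. By Lemma~\ref{lem:rad}, each number $a_{ij}w_j+Z_n$ is negative with probability at least $3/32$, and also positive with probability at least $3/32$. So $j$ matches with probability at most $2(29/32)^{16L}$, and $(29/32)^{16}<1/4$.
\end{proof}

\subsection{An exactly unbiased sample}

With random weights, the probability that an entry is found depends on the whole unknown row, so we cannot divide by it. Instead we use two weight vectors with the same distribution, which differ by a factor of two in every coordinate. The difference of the two outcomes estimates how much this probability increases when one weight is doubled. These increments telescope, and what is missing at the largest weight is supplied by reading one random column exactly.

\begin{algorithm}[ht]
\caption{Sparse adjoint sampling}\label{alg:sample}
\begin{algorithmic}
\STATE draw independently:
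\STATE\quad $S\in\{-1,1\}^{d\times q}$ and $\xi,z\in\{-1,1\}^d$, consisting of independent random signs,
\STATE\quad $u_1,\dots,u_d$ with $\PP(u_j=2^\ell)=2^{-\ell}/\gamma$ for $\ell=0,\dots,L$,
\STATE\quad $J$, uniformly from $\{1,\dots,d\}$
\STATE set $(w_j^+,w_j^-)=(u_j,u_j/2)$ if $\xi_j=1$, and $(w_j^+,w_j^-)=(u_j/2,u_j)$ if $\xi_j=-1$
\STATE let $w^*$ be $w^+$ with its $J$th entry replaced by $2^L$
\STATE compute $D^+=D(w^+)$, $D^-=D(w^-)$, $D^*=D(w^*)$, $f=A(u\circ z)$ and $Ae_J$
\STATE return $\At=B+B'$, where
\[
B_{ij}=\gamma\,f_i\,z_j\,\xi_j\,(D^+_{ij}-D^-_{ij}),\qquad
B'_{ij}=\begin{cases}d\,a_{iJ}(1-D^*_{iJ}),&j=J,\\0,&j\neq J\end{cases}
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sample}
The output of Algorithm~\ref{alg:sample} has at most three nonzero entries per row and satisfies
\[
\EE(\At)=A,\qquad \EE(\At^T\At)\mleq c_d\,\nu(A)\,I,\qquad c_d=900(L+1)\sqrt{\ln(32L)} .
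\]
It is computed with $48L+2$ forward evaluations, $O((m+d)\log d)$ further operations and storage for $O(m+d)$ numbers.
\end{theorem}

For the proof, fix $i$ and $j$. The vectors $w^+$ and $w^-$ both have independent coordinates, all with the same distribution. For $\omega\in\{\frac12,1,2,\dots,2^L\}$, let $\varphi(\omega)$ be the probability of $D_{ij}(w)=1$ when $w_j=\omega$ and the other coordinates of $w$ are drawn independently from this distribution, independently of $S$. By the definition of $D$ we have $\varphi(\frac12)=0$.

\begin{lemma}\label{lem:phi}
For all $\omega\in\{\frac12,1,2,\dots,2^L\}$ it holds that $|a_{ij}|\,\omega\,(1-\varphi(\omega))\leq\mu\norm{a_i}_1$.
\end{lemma}
\begin{proof}
Since $\mu\geq1$, the claim is clear if $\omega=\frac12$ or $a_{ij}=0$. So let $\omega\geq1$ and $x=|a_{ij}|\omega>0$. For $\ell=0,\dots,L$ we have
\[
\PP(u_l\geq2^\ell)=\frac{2^{1-\ell}-2^{-L}}{2-2^{-L}}\leq2^{-\ell},
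\]
and hence $\PP(u_l\geq y)\leq1/y$ for all $y>0$. For $\theta\geq0$ this gives
\[
\EE\min\{1,\theta^2u_l^2\}=\int_0^12y\,\PP(\theta u_l\geq y)\,dy\leq2\theta .
\]
We apply the first part of Lemma~\ref{lem:decode}, the bound $w_l\leq u_l$, and the subadditivity of $y\mapsto\min\{1,y\}$. The result is
\[
1-\varphi(\omega)\leq\sum_{l\neq j}\EE\min\Big\{1,\frac{\lambda a_{il}^2u_l^2}{x^2}\Big\}+2^{-L}
\leq\frac\mu x\sum_{l\neq j}|a_{il}|+2^{-L}.
\]
Multiply by $x$ and use $x2^{-L}\leq|a_{ij}|\leq\mu|a_{ij}|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
\emph{Expectation.} The matrices $D^\pm$ do not depend on $z$, and averaging over $z$ turns $f_iz_j$ into $a_{ij}u_j$. Now condition on $u_j=2^\ell$ and on $\xi_j$. The remaining coordinates of $w^+$, and also those of $w^-$, are distributed as in the definition of $\varphi$. Hence, for either value of $\xi_j$,
\[
\EE\big(\xi_j(D^+_{ij}-D^-_{ij})\,\big|\,u_j=2^\ell,\ \xi_j\big)=\varphi(2^\ell)-\varphi(2^{\ell-1}).
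\]
It follows that
\[
\EE B_{ij}=\sum_{\ell=0}^L\frac{2^{-\ell}}\gamma\,\gamma\,a_{ij}2^\ell\big(\varphi(2^\ell)-\varphi(2^{\ell-1})\big)=a_{ij}\varphi(2^L).
\]
Moreover $\EE B'_{ij}=a_{ij}(1-\varphi(2^L))$. Adding the two gives $\EE(\At)=A$.

\emph{Second moments of the entries.} Put $U=(\sum_{l\neq j}a_{il}^2u_l^2)^{1/2}$. Averaging over $z$ gives
\[
\EE B_{ij}^2=\gamma^2\,\EE\big((a_{ij}^2u_j^2+U^2)\,|D^+_{ij}-D^-_{ij}|\big).
\]
We split this expectation into two parts.

On the event $U\leq4|a_{ij}|u_j$ we have $a_{ij}^2u_j^2+U^2\leq17a_{ij}^2u_j^2$. We use $|D^+_{ij}-D^-_{ij}|\leq(1-D^+_{ij})+(1-D^-_{ij})$, Lemma~\ref{lem:phi} and $\gamma\leq2$. This part is then at most
\[
17\gamma\sum_{\ell=0}^La_{ij}^22^\ell\big((1-\varphi(2^\ell))+(1-\varphi(2^{\ell-1}))\big)
\leq102\,\mu(L+1)\,|a_{ij}|\norm{a_i}_1 .
\]

On the event $U>4|a_{ij}|u_j$ we have $a_{ij}^2u_j^2+U^2\leq\frac{17}{16}U^2$. Condition on $u$ and $\xi$. Since $u_l/2\leq w_l^\pm\leq u_l$, both weight vectors satisfy $t\geq U/2>2x$ in the notation of Lemma~\ref{lem:decode}. So $D^+_{ij}\neq D^-_{ij}$ has conditional probability at most $4\cdot4^{-L}$. Also $\EE u_l^2=(2^{L+1}-1)/\gamma=2^L$. Hence this part is at most
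\[
4\cdot\tfrac{17}{16}\cdot4\cdot4^{-L}\cdot2^L\norm{a_i}^2\leq\frac{17}d\norm{a_i}^2 .
\]

Finally, Lemma~\ref{lem:phi} and $d\leq2^L$ give
\[
\EE(B'_{ij})^2=d\,a_{ij}^2(1-\varphi(2^L))\leq\mu|a_{ij}|\norm{a_i}_1 .
\]
We sum the three bounds over $i$ and use~\eqref{eq:nu} and Lemma~\ref{lem:nu}. Since $\mu\geq5$ and $L\geq1$, we obtain for every $j$
\begin{equation}\label{eq:colsum}
\sum_{i=1}^m\EE\big(B_{ij}^2+(B'_{ij})^2\big)\leq\big(102\mu(L+1)+17+\mu\big)\nu(A)\leq105\,\mu(L+1)\,\nu(A).
\end{equation}

\emph{The matrix bound.} Each row of $B$ has at most two nonzero entries, and each row of $B'$ has at most one. For $x\in\RR^d$, the Cauchy--Schwarz inequality therefore gives
\[
(\At x)_i^2\leq3\sum_j\big(B_{ij}^2+(B'_{ij})^2\big)x_j^2 .
\]
By~\eqref{eq:colsum}, $\EE\norm{\At x}^2\leq315\mu(L+1)\nu(A)\norm x^2$. This proves the bound, because $\mu=\sqrt{8\ln(32L)}$ and $315\sqrt8<900$.

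\emph{Cost.} There are $3q+2=48L+2$ evaluations. The columns of $Y$ are computed one after another, and only their signs are kept. So the labels and the sign patterns are $d+m$ strings of $q=O(\log d)$ bits. We sort the strings $\pm S_j$ once and look up the pattern of each row by binary search. Each matrix $D(w)$ is stored as one index per row.
\end{proof}

The nonzero entries of all vectors at which Algorithm~\ref{alg:sample} evaluates $A$ have modulus between $\frac12$ and $2d$. In particular, the method does not encode many numbers in the digits of one.

\section{Convergence results}\label{sec:conv}

From now on we use only the following properties of the samples.

\begin{assumption}\label{ass}
The samples $\At_0,\At_1,\dots$ are independent of each other and of the data, and there is a constant $c$ with
\[
\EE(\At_k)=A,\qquad\EE(\At_k^T\At_k)\mleq cI .
\]
\end{assumption}

\begin{example}\leavevmode
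\begin{enumerate}
\item The sample $\At=Axx^T$ of~\cite{LST} with standard normal $x$ has $\EE(\At^T\At)=\norm A_F^2I+2A^TA$. So it satisfies Assumption~\ref{ass} with $c=\norm A_F^2+2\norm A^2$.
\item By Theorem~\ref{thm:sample}, Algorithm~\ref{alg:sample} satisfies it with $c=c_d\nu$ for every $\nu\geq\nu(A)$.
\end{enumerate}
\end{example}

We write $N_k=\At_k-A$ and $H=AA^T$. Then $0\mleq\EE(N_k^TN_k)\mleq cI-A^TA$, and in particular $\norm A^2\leq c$. The residual $r^k$ is independent of $N_k$. Taking the expectation over $r^k$ first, we obtain
\begin{equation}\label{eq:noise}
\EE\big(r^k(r^k)^T\big)\mleq\alpha I\quad\Longrightarrow\quad
\EE\big(N_k^Tr^k(r^k)^TN_k\big)\mleq\alpha\,(cI-A^TA).
\end{equation}

\subsection{Convergence of the residual}

Let $\Pi$ be the orthogonal projection onto $\rg(A)$, and let $b^\perp=b-\Pi b$. A vector $v$ solves~\eqref{eq:ls} exactly if $Av=\Pi b$. We allow $b$ to be random, so that consistent and noisy problems are covered together.

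\begin{theorem}\label{thm:residual}
Let Assumption~\ref{ass} hold and let $0<\tau<2/c$. Suppose that
\[
\EE\big(\Pi b\,(\Pi b)^T\big)\mleq R^2I,\qquad\EE\big(b^\perp(b^\perp)^T\big)\mleq\delta^2I .
\]
Put $\beta=1-\tau(2-\tau c)\smin(A)^2$. Then $0\leq\beta<1$, and the vectors $s^k=Av^k-\Pi b$ of Algorithm~\ref{alg:sgd} satisfy
\[
\EE\big(s^k(s^k)^T\big)\mleq\alpha_k\Pi,\qquad\alpha_k=\beta^kR^2+\frac{\tau c}{2-\tau c}\,\delta^2 .
\]
\end{theorem}
\begin{proof}
The range of $\beta$ follows from $0<\tau(2-\tau c)\leq1/c$ and $\smin(A)^2\leq c$. The bound holds for $k=0$, since $s^0=-\Pi b\in\rg(A)$. Suppose that it holds for $k$.

We have $r^k=s^k-b^\perp$. For $y\in\RR^m$, the triangle inequality in $L^2$ and the Cauchy--Schwarz inequality give
\[
\EE\scp y{r^k}^2\leq\big(\sqrt{\alpha_k}\,\norm{\Pi y}+\delta\norm{y-\Pi y}\big)^2\leq(\alpha_k+\delta^2)\norm y^2 .
\]
Since $A^Tb^\perp=0$, the iteration reads
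\[
s^{k+1}=(I-\tau H)s^k-\tau AN_k^Tr^k .
\]
The two terms are uncorrelated, because $N_k$ has mean zero and is independent of $(s^k,r^k)$. By~\eqref{eq:noise} and $H\Pi=H$,
\begin{align*}
\EE\big(s^{k+1}(s^{k+1})^T\big)
&\mleq\alpha_k(\Pi-2\tau H+\tau^2H^2)+\tau^2(\alpha_k+\delta^2)(cH-H^2)\\
&\mleq\alpha_k\Pi-\tau\big((2-\tau c)\alpha_k-\tau c\delta^2\big)H\\
&=\alpha_k\Pi-\tau(2-\tau c)\beta^kR^2H .
\end{align*}
Since $H\mgeq\smin(A)^2\Pi$, the last matrix is at most $(\alpha_k-(1-\beta)\beta^kR^2)\Pi=\alpha_{k+1}\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:residual} with $c=c_d\nu$, $\tau=1/c$, $R=\norm b$ and $\delta=0$. Taking the trace gives~\eqref{eq:main}. By Markov's inequality, $k=\lceil c_d\kappa^2\ln(d/(\varepsilon^2p))\rceil$ steps are enough. One step consists of one evaluation for the residual, one call of Algorithm~\ref{alg:sample}, and one product with a matrix that has at most $3m$ nonzero entries. The cost now follows from Theorem~\ref{thm:sample} and $(48L+3)c_d=O(\log^3d)$.
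\end{proof}

\begin{remark}[Unknown $\nu(A)$]
For consistent systems, a rough value of $\norm A_F^2$ can replace the bound $\nu$. Such a value can be estimated from $\norm A_F^2=\EE\norm{Ax}^2$ with standard normal $x$. If $\norm A_F^2$ is known up to a constant factor, Lemma~\ref{lem:nu} leaves $O(\log d)$ powers of two, one of which lies in $[\nu(A),2\nu(A)]$. One restarts the method with each of them and with budgets of $1,2,4,\dots$ steps, until the computed residual is small enough. This costs another factor $O(\log d)$.
\end{remark}

\subsection{Convergence of the iterates}

For consistent systems the iterates converge as well, also when the solution is not unique.

\begin{theorem}\label{thm:iterates}
Let Assumption~\ref{ass} hold, let $0<\tau<2/c$, and let $b\in\rg(A)$ be fixed. Then $v^k$ converges almost surely and in mean square to a random vector $v^\infty$ with $Av^\infty=b$ and $\EE v^\infty=A^\dagger b$. With $\beta$ from Theorem~\ref{thm:residual},
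\[
\EE\norm{v^k-v^\infty}^2\leq\frac{\tau^2cd}{(1-\sqrt\beta)^2}\,\beta^k\norm b^2 .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:residual}, $\EE(r^k(r^k)^T)\mleq\beta^k\norm b^2I$. Taking the expectation over $r^k$ first gives
\[
\EE\norm{v^{k+1}-v^k}^2=\tau^2\,\EE\norm{\At_k^Tr^k}^2\leq\tau^2\beta^k\norm b^2\,\EE\norm{\At_k}_F^2\leq\tau^2cd\,\beta^k\norm b^2 .
\]
So the $L^2$ norms of the increments are bounded by a geometric series. This gives both kinds of convergence and the stated bound. Since $r^k\to0$ in mean square, $Av^\infty=b$. The vectors $\EE v^k$ are the Landweber iterates with initial value $0$ and stepsize $\tau<2/\norm A^2$, and these converge to $A^\dagger b$.
\end{proof}

Next we turn to noisy data. If $A$ has full column rank and the noise is white with level $\delta$, the error of the least squares solution has the second moment matrix $\delta^2(A^TA)^{-1}$. The error of the iteration is eventually smaller than this in every direction.

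\begin{corollary}\label{cor:noise}
Let Assumption~\ref{ass} hold, and let $A$ have full column rank. Let $b=A\hat v+\eta$ with fixed $\hat v$ and $\EE(\eta\eta^T)\mleq\delta^2I$. Choose $\tau=\theta/c$ with $0<\theta\leq1$. Then
\[
\EE\big((v^k-A^\dagger b)(v^k-A^\dagger b)^T\big)\mleq
\Big(\theta\delta^2+\Big(1-\frac{\theta\smin(A)^2}c\Big)^k\,\EE\norm b^2\Big)(A^TA)^{-1}.
\]
\end{corollary}
\begin{proof}
We have $b^\perp=(I-\Pi)\eta$, $v^k-A^\dagger b=A^\dagger s^k$ and $A^\dagger\Pi(A^\dagger)^T=(A^TA)^{-1}$. Apply Theorem~\ref{thm:residual} with $R^2=\EE\norm b^2$ and use $2-\theta\geq1$.
\end{proof}

\section{Ill-posed problems and convergence along singular vectors}\label{sec:illposed}

For ill-posed problems $\smin(A)$ is tiny, and the iteration is stopped long before it converges. The natural benchmark is then the Landweber iteration
\[
\bar v^0=0,\qquad\bar v^{k+1}=\bar v^k-\tau A^T(A\bar v^k-b),
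\]
in which the product $\tau k$ acts as the regularization parameter~\cite{EHN}. For random descent, \cite{LST} studies the expected error along singular vectors and finds that rough solutions are favorable. For Algorithm~\ref{alg:sgd} the expectation is exactly the Landweber iterate, and we can also bound the fluctuations. We put $h_K=1+\ln K$.

\begin{theorem}\label{thm:illposed}
Let Assumption~\ref{ass} hold. Let $b=A\hat v+\eta$, where the pair $(\hat v,\eta)$ is independent of the samples and satisfies
\begin{equation}\label{eq:rough}
\EE(\hat v\hat v^T)\mleq R^2I,\qquad\EE(\eta\eta^T)\mleq\delta^2I .
\end{equation}
Let $K\geq1$ and $\tau c\,h_K\leq\frac12$. Then $\EE(v^K\,|\,\hat v,\eta)=\bar v^K$ and
\[
\EE\big((v^K-\bar v^K)(v^K-\bar v^K)^T\big)\mleq4\tau c\,\big(h_KR^2+\tau K\delta^2\big)I .
\]
\end{theorem}
\begin{proof}
Let $G=A^TA$ and $\Delta^k=v^k-\bar v^k$. Then $\Delta^0=0$ and
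\[
\Delta^{k+1}=(I-\tau G)\Delta^k-\tau N_k^Tr^k .
\]
The matrix $N_k$ has mean zero and is independent of $(\hat v,\eta,\Delta^k,r^k)$. Hence $\EE(\Delta^k\,|\,\hat v,\eta)=0$, and the two terms on the right are uncorrelated. Put $\alpha_k=\norm{\EE(r^k(r^k)^T)}$. By induction and~\eqref{eq:noise}, all $\alpha_k$ are finite and
\begin{equation}\label{eq:cov}
\EE\big(\Delta^k(\Delta^k)^T\big)\mleq\tau^2c\sum_{j=0}^{k-1}\alpha_j(I-\tau G)^{2(k-1-j)} .
\end{equation}
Since $\tau\norm A^2\leq\tau c\leq1$ and $x(1-x)^{2n}\leq1/(2n+1)$ on $[0,1]$, we have
\begin{equation}\label{eq:filter}
\norm{A(I-\tau G)^{2n}A^T}=\norm{H(I-\tau H)^{2n}}\leq\frac1{\tau(2n+1)}\qquad(n\geq0).
\end{equation}
The residual is $r^k=\bar r^k+A\Delta^k$ with $\bar r^k=-(I-\tau H)^k(A\hat v+\eta)$, and these two summands are uncorrelated. By~\eqref{eq:rough},
\[
\EE\big(\bar r^k(\bar r^k)^T\big)\mleq2R^2H(I-\tau H)^{2k}+2\delta^2I .
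\]
Together with~\eqref{eq:cov} and~\eqref{eq:filter}, this yields
\[
\alpha_k\leq\frac{2R^2}{\tau(2k+1)}+2\delta^2+\tau c\sum_{j=0}^{k-1}\frac{\alpha_j}{2(k-1-j)+1} .
\]
Let $\Sigma=\sum_{k<K}\alpha_k$. Summing over $k<K$ and using $\sum_{n<K}1/(2n+1)\leq h_K$, we get
\[
\Sigma\leq\frac{2h_KR^2}\tau+2K\delta^2+\tau c\,h_K\Sigma .
\]
Thus $\Sigma\leq4(h_KR^2/\tau+K\delta^2)$. By~\eqref{eq:cov}, $\EE(\Delta^K(\Delta^K)^T)\mleq\tau^2c\,\Sigma\,I$, which proves the claim.
\end{proof}

Under~\eqref{eq:rough}, the noise dominates the singular values below $\delta/R$. So the natural a priori choice is to stop at $\tau K=R^2/\delta^2$.

\begin{corollary}\label{cor:illposed}
Let the samples and the data be as in Theorem~\ref{thm:illposed}. Let $0<\theta\leq1$, and let $t_*>0$ satisfy $t_*\delta^2\leq R^2$. Choose $K$ with $K/h_K\geq8ct_*/\theta^2$, and put $\tau=t_*/K$. Then for every fixed unit vector $y$, in particular for every right singular vector of $A$,
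\[
\EE\scp{v^K-\hat v}y^2\leq\EE\scp{\bar v^K-\hat v}y^2+\theta^2R^2 .
\]
If moreover $\EE(\hat v\hat v^T)=R^2I$, then
\[
\EE\norm{v^K-\hat v}^2\leq\EE\norm{\bar v^K-\hat v}^2+\theta^2\,\EE\norm{\hat v}^2 .
\]
\end{corollary}
\begin{proof}
We have $\tau ch_K\leq\theta^2/8$. So Theorem~\ref{thm:illposed} applies and bounds the covariance by $8\tau ch_KR^2I\mleq\theta^2R^2I$. The vectors $v^K-\bar v^K$ and $\bar v^K-\hat v$ are uncorrelated, which gives the first claim. The second follows by summing over an orthonormal basis, since $\EE\norm{\hat v}^2=dR^2$.
\end{proof}

With any admissible stepsize, the Landweber iteration needs at least $\norm A^2t_*/2$ evaluations of $A^T$ to reach $\tau K=t_*$. With Algorithm~\ref{alg:sample}, Corollary~\ref{cor:illposed} needs $\nu t_*/\theta^2$ forward evaluations, up to logarithms. For fixed $\theta$ and the matrices in the first two parts of Example~\ref{ex:nu}, these counts agree up to logarithms.

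The first claim of the corollary also holds for fixed $\hat v$ and $\eta$, with $R=\norm{\hat v}$ and $\delta=\norm\eta$. The second needs a solution whose energy is spread over all directions, which is what we mean by a rough random solution.

\section{Lower bounds}\label{sec:lower}

In this section a \emph{method} is any randomized algorithm that receives $b$ and accesses $A$ by adaptively chosen forward evaluations. Its memory and its other work are unrestricted. We use the following result.

\begin{theorem}[Derezi\'nski, Epperly and Meyer {\cite[Theorem~3.3(a)]{DEM}}]\label{thm:DEM}
There is a constant $n_0$ with the following property. Let $n\geq n_0$, and let $Q$ be a Haar distributed orthogonal $n\times n$ matrix. Every method that returns $x$ with $\norm{Qx-e_1}\leq\frac12$ with probability at least $\frac23$ needs at least $n/2$ forward evaluations of $Q$.
\end{theorem}

We may assume that $n_0\geq18$, so that $\frac34(1-\frac2n)\geq\frac23$ for $n\geq n_0$. We also use the bound $\PP(|Q_{ij}|>\zeta)\leq2e^{-n\zeta^2/2}$ for spherical caps~\cite[Lemma~2.2]{Ball}.

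With the adjoint, conjugate gradients improve the factor $\kappa^2$ of the Landweber iteration to $\kappa$. Without the adjoint, no such acceleration is possible.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $d\geq2$ and $\kappa\geq2$. Suppose that, for every invertible doubly stochastic $A\in\RR^{d\times d}$ with $\smin(A)\geq1/\kappa$ and every $b$, a method uses at most $N$ evaluations and returns $v$ with $\norm{Av-b}\leq\frac12\norm b$ with probability at least $\frac34$. Then
\[
N\geq c_0\min\Big\{d,\frac{\kappa^2}{\ln\kappa}\Big\}.
\]
\end{theorem}
\begin{proof}
First, $N\geq1$. Indeed, for $b=e_1-e_2$ no vector is a valid answer both for the identity and for the permutation that swaps $e_1$ and $e_2$. Put
\[
n=\Big\lfloor\min\Big\{\frac d2,\frac{\kappa^2}{48\ln\kappa}\Big\}\Big\rfloor .
\]
Then $\min\{d,\kappa^2/\ln\kappa\}\leq48(n+1)$. So it is enough to prove $N\geq n/2$ when $n\geq n_0$.

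Let $Q$ be a Haar distributed orthogonal $n\times n$ matrix. Put $\zeta=\sqrt{6\ln(n)/n}$, $C=I+\zeta\one\one^T$ and $\Lambda=1+\zeta n$, and define
\[
A=\frac1{2\Lambda}\begin{pmatrix}C+Q&C-Q\\C-Q&C+Q\end{pmatrix}\oplus I_{d-2n},
\qquad b=(e_1,-e_1,0).
\]
All row and column sums of $A$ equal one. With probability at least $1-2/n$, all entries of $Q$ have modulus at most $\zeta$, and then $A$ is doubly stochastic. The first block maps $(x,x)$ to $(Cx,Cx)/\Lambda$ and $(x,-x)$ to $(Qx,-Qx)/\Lambda$. So the singular values of $A$ are $1$ and $1/\Lambda$. From $\ln n\leq2\ln\kappa$ we get
\[
\Lambda=1+\sqrt{6n\ln n}\leq1+\kappa/2\leq\kappa .
\]

One evaluation of $A$ can be simulated by one evaluation of $Q$. We run the method on $A$ and stop it if it asks for more than $N$ evaluations. With probability at least $\frac34(1-\frac2n)\geq\frac23$, it returns $v=(v_1,v_2,v_3)$ with $\norm{Av-b}\leq\frac12\sqrt2$. Put $x=(v_1-v_2)/(2\Lambda)$. The orthogonal projection of $Av-b$ onto the vectors of the form $(y,-y,0)$ is $(Qx-e_1,-(Qx-e_1),0)$. Hence $\norm{Qx-e_1}\leq\frac12$, and Theorem~\ref{thm:DEM} gives $N\geq n/2$.
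\end{proof}

Doubly stochastic matrices have $\nu(A)=\norm A^2=1$, and $d$ evaluations determine any matrix. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore show that, at fixed accuracy, the adjoint free complexity of this class is $\min\{d,\kappa^2\}$ up to logarithms. For $\kappa^2\leq d$ it is attained with a constant number of stored vectors.

Our last result shows that three tasks which look close to Theorem~\ref{thm:main} remain hard.

\begin{proposition}\label{prop:limits}
Let $d\geq n_0$, and consider the matrices with $d$ columns, $\smin(A)\geq1$ and $\nu(A)\leq1+2\sqrt{\ln d}$. On this class, at least $d/2$ forward evaluations are needed in the worst case to compute any of the following to relative error $\frac12$ with probability $\frac34$:
\begin{enumerate}
\item the vector $A^Tb$;
\item the minimum norm solution of a consistent system;
\item the least squares solution for a matrix of full column rank and arbitrary $b$.
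\end{enumerate}
\end{proposition}
\begin{proof}
Let $Q$ be a Haar distributed orthogonal $d\times d$ matrix, and let $g=Q^Te_1$. With probability at least $1-2/d$ we have $\norm g_\infty\leq2\sqrt{\ln(d)/d}$, and always $\norm g_1\leq\sqrt d$.

For the first two tasks take $A=g^T$ and $b=1$. Then $\smin(A)=1$, $\nu(A)=\norm g_\infty\norm g_1$ and $A^Tb=A^\dagger b=g$. For the third task take
\[
A=\begin{pmatrix}I\\d^{-1/2}\one g^T\end{pmatrix}\in\RR^{2d\times d},\qquad
b=\begin{pmatrix}0\\d^{-1/2}\one\end{pmatrix}.
\]
Then $\norm A_\infty=1$, $\norm A_1=1+\sqrt d\norm g_\infty$, $A^TA=I+gg^T$ and $A^\dagger b=g/2$.

In each case $A$ belongs to the class with probability at least $1-2/d$. One evaluation of $A$ can be simulated by one evaluation of $Q$, since $\scp gx=\scp{e_1}{Qx}$. A successful method yields $x$ with $\norm{Qx-e_1}=\norm{x-g}\leq\frac12$. Theorem~\ref{thm:DEM} now applies as in the previous proof.
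\end{proof}

The first part shows that the rate in Theorem~\ref{thm:main} cannot come from accurate gradients. The second explains why Theorem~\ref{thm:iterates} gives the minimum norm solution only in expectation. The third shows that a nearly dimension free bound in norm needs some condition on inconsistent data, such as the white noise of Corollary~\ref{cor:noise}. We do not know whether $\nu(A)$ in Theorem~\ref{thm:main} can be replaced by the smaller quantity $\norm{\,|A|\,}^2$.

\end{document}
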